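# The price of adaptation in sup-norm for d-dimensional classes with unknown modulus of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a function in sup-norm in the Gaussian white noise model. Its increments are bounded by an unknown subadditive modulus $\omega$, which need not be monotone. We assume that $\omega(h)\ge\min(|h|,1)$, and that $\omega(h)\le\varphi(|h|)$ for $|h|\le1$, where $\varphi$ is a concave envelope. We determine the worst-case factor that is lost by not knowing $\omega$, up to constants depending on the dimension $d$ and on the loss. For a Hölder envelope of exponent $\alpha$, this factor stays bounded and is asymptotically of order $\alpha^{-1/(d+3)}$. If the envelope satisfies no Hölder condition, every sequence of estimators misses the minimax rate on some fixed class. The upper bounds are attained by one kernel estimator, whose windows are built from Freiman's theorem.

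**Key Words:** adaptive lower bound, modulus of continuity, sumset, uniform norm, white noise model.

## 1 Introduction

In sup-norm, an unknown Hölder exponent changes the minimax risk only by a constant factor. This article asks how far that fact extends when the whole modulus of continuity is unknown. The observation is
$$dY_x=f(x)\,dx+\frac{\sigma}{\sqrt n}\,dW_x,\qquad x\in\mathbb R^d,$$
with $W$ a Brownian sheet, $\sigma>0$ known and $n\ge2$. We write $|h|=\max_i|h_i|$ and $\|g\|_\infty=\sup_{[0,1]^d}|g|$.

A *modulus* is a continuous, even, subadditive function $\omega:\mathbb R^d\to[0,\infty)$ with $\omega(0)=0$. It defines the class
$$\Sigma(\omega)=\{f:\mathbb R^d\to\mathbb R:\ |f(x)-f(y)|\le\omega(x-y)\text{ for all }x,y\}.$$
For a fixed $p\ge1$, the risk of an estimator $\theta_n$ on this class is
$$r_n(\theta_n,\omega)=\sup_{f\in\Sigma(\omega)}\big(\mathbb E_f\|\theta_n-f\|_\infty^p\big)^{1/p}.$$
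Let $B_\omega(\varepsilon)=\{h\in[-1,1]^d:\omega(h)\le\varepsilon\}$, let $V_\omega(\varepsilon)$ be its volume, and put
$$\psi_n(\omega)=\min\{\varepsilon>0:\ n\varepsilon^2V_\omega(\varepsilon)\ge\sigma^2\log n\}.\tag{1}$$
The minimum exists because $V_\omega$ is non-decreasing and right-continuous. For the sets $\Omega$ of moduli considered below, $\psi_n(\omega)$ is the minimax rate on $\Sigma(\omega)$. The price of adaptation over $\Omega$ is therefore measured by $\inf_{\theta_n}R_n(\theta_n)$, where
$$R_n(\theta_n)=\sup_{\omega\in\Omega}\frac{r_n(\theta_n,\omega)}{\psi_n(\omega)}.$$

The moduli $\sum_iL_i|h_i|^{\beta_i}$ give the anisotropic Hölder classes, whose exact minimax constant is due to Bertin (2004). Lepski (1992) solved the adaptive problem for $d=1$. For general $d$, Bertin (2005) showed that the price is bounded over a finite set of vectors $\beta$, and noted that the set may contain $(\log n)^a$ elements. Her procedure follows Lepski and Levit (1998) and compares kernel estimators through their convolutions.

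Later sup-norm results cover continuous scales of anisotropic classes (Lepski, 2015), unknown index directions (Goldenshluger and Lepski, 2009) and, for densities, unknown independence structure (Lepski, 2013). For other losses, Christie and Aston (2024) adapt to an unknown symmetry group, and Serdyukova (2026) bounds from below the cost of an unknown orientation. In these works the unknown structure is described by finitely many parameters. Juditsky and Nemirovski (2009) allow an arbitrary unknown filter. Their bounds deteriorate polynomially when the filter occupies a small part of its window, as it does here.

The bias argument of Bertin (2005, Lemma 3) uses only that convolution with a probability density preserves the class. This holds for every $\Sigma(\omega)$, which suggests adapting to all moduli at once. The difficulty lies in the stochastic term. A modulus may return close to zero many times, because $f$ may have unknown almost periods at every scale. The sets $B_\omega(\varepsilon)$ are then neither convex nor connected, and they form an infinite-dimensional family.

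We find the exact order of the price over all moduli lying between $\min(|h|,1)$ and a concave envelope $\varphi(|h|)$. The lower bound comes from a single hidden frequency. The upper bound shows that no more complicated structure costs more. In particular, optimal rate adaptive estimators exist over this set if and only if $\varphi$ satisfies a Hölder condition.

The upper bound rests on a covering result for sumsets, Proposition 2. The closest earlier result is the covering lemma of Alon and Pham (2025), from which we take the idea of sampling characters; see Chae and Lee (2026) for $k$-fold sumsets. For sets of bounded doubling in a group of order $N$, Alon and Pham use a family of $\exp(O(\log^2N))$ sets. A sharp rate requires $\exp(O(\log N))$ sets, together with a linear trade-off between complexity and size when the doubling is large. We obtain both in $\mathbb Z^d$ by allowing a fixed number of additional summands.

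## 2 Main results

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $p$ and may change from line to line. Unless stated otherwise, "$n$ large" means $n\ge n_0(\varphi,\sigma,d)$. We write $\#A$ for cardinality, $mA=A+\dots+A$ for the $m$-fold sumset, and $\langle u\rangle$ for the distance from $u\in\mathbb R$ to $\mathbb Z$. A set $A$ is symmetric if $A=-A$.

### 2.1 The set $\Omega$

An *envelope* is a continuous, strictly increasing, concave function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)\ge1$. From now on, $\Omega=\Omega(\varphi)$ is the set of all moduli such that
$$\omega(h)\ge\min(|h|,1)\ \text{ for all }h,\qquad \omega(h)\le\varphi(|h|)\ \text{ for }|h|\le1.$$
It contains the modulus $|h|$. The first condition implies
$$\{h\in\mathbb R^d:\omega(h)\le\varepsilon\}=B_\omega(\varepsilon)\subset[-\varepsilon,\varepsilon]^d\qquad\text{for }\varepsilon<1.\tag{2}$$

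**Proposition 1.** *For $n$ large and all $\omega\in\Omega(\varphi)$,*
$$c\,\psi_n(\omega)\le\inf_{\theta_n}r_n(\theta_n,\omega)\le C\,\psi_n(\omega).$$

Put $H(\lambda)=\log(1/\varphi^{-1}(\lambda))$ for $0<\lambda\le\varphi(1)$. This function decreases continuously from $+\infty$ to $0$. Hence the equation $n\lambda^{d+2}=\sigma^2H(\lambda)$ has a unique solution $\lambda_n$, and $\lambda_n\to0$. We define
$$H_n=H(\lambda_n),\qquad T_n=\max\Big(1,\frac{H_n}{\log n}\Big)^{1/(d+3)}.\tag{3}$$

### 2.2 A family of estimators

The windows of our kernels come from the following result.

**Proposition 2.** *Let $m_0=4^{19}$. There is a constant $C_0=C_0(d)$ with the following property. For all integers $N\ge2$ and $t\ge1$, there is a family $\mathcal D(N,t)$ of at most $N^{C_0t}$ non-empty subsets of $\mathbb Z^d\cap[-m_0N,m_0N]^d$. For every symmetric set $A\subset\mathbb Z^d\cap[-N,N]^d$ containing $0$, there exist $t\ge1$ and $F\in\mathcal D(N,t)$ such that*
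$$F\subset m_0A\qquad\text{and}\qquad \#F\ge t\,\#A/16.$$

Let $\mathcal J$ be the countable set of triples $\iota=(N,t,F)$ with $F\in\mathcal D(N,t)$, enumerated in a fixed order. For $\iota\in\mathcal J$, let
$$U_\iota=\{(z+u)/N:\ z\in F,\ u\in[-\tfrac12,\tfrac12)^d\},$$
and let $\mathcal K_\iota$ be the uniform probability density on $U_\iota$. Taking continuous versions, we set
$$\hat f_\iota(x)=\int\mathcal K_\iota(x-u)\,dY_u,\qquad \hat f_{\iota*\iota'}(x)=\int(\mathcal K_\iota*\mathcal K_{\iota'})(x-u)\,dY_u.$$
With the constant $\kappa=\kappa(d,p)$ of Lemma 1 below, define
$$\eta(\iota)=\kappa\sigma\Big(\frac{t\log N}{n\,\mathrm{vol}(U_\iota)}\Big)^{1/2},\qquad \Delta(\iota)=\sup_{\iota'\in\mathcal J}\big(\|\hat f_{\iota*\iota'}-\hat f_{\iota'}\|_\infty-\eta(\iota')\big)_+.$$
Let $\hat\iota$ be the first index such that
$$\Delta(\hat\iota)+\eta(\hat\iota)\le\inf_{\iota\in\mathcal J}\{\Delta(\iota)+\eta(\iota)\}+\sigma/\sqrt n.$$
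Our estimator is $\tilde f_n=\hat f_{\hat\iota}$. It does not depend on $\varphi$.

### 2.3 A lower bound

**Theorem 1.** *For every envelope $\varphi$ and $n$ large,*
$$\inf_{\theta_n}R_n(\theta_n)\ge c\,T_n.$$

### 2.4 Upper bounds

The first bound is non-asymptotic and holds for every modulus, whether or not it belongs to some $\Omega(\varphi)$.

**Theorem 2.** *Let $\omega$ be a modulus. Let $\varepsilon>0$ and the integer $N\ge2$ be such that $\omega(h)\le\varepsilon$ for $|h|\le1/N$. Then*
$$r_n(\tilde f_n,\omega)\le C\Big(\varepsilon+\sigma\sqrt{\frac{\log N}{nV_\omega(\varepsilon)}}\Big).$$

**Theorem 3.** *For every envelope $\varphi$ and $n$ large,*
$$R_n(\tilde f_n)\le C\,T_n.$$

Thus $T_n$ is the exact order of the price of adaptation. Solving for $\lambda_n$ gives the following examples.

| $\varphi(u)$ near $0$ | $T_n$ as $n\to\infty$ |
|---|---|
| $Lu^\alpha$, $\ 0<\alpha\le1$ | tends to $\max\big(1,\frac1{(d+2)\alpha}\big)^{1/(d+3)}$ |
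| $\exp(-(\log\frac1u)^\gamma)$, $\ 0<\gamma<1$ | of order $(\log n)^{(1-\gamma)/(\gamma(d+3))}$ |
| $(\log\frac1u)^{-\gamma}$, $\ \gamma>0$ | of order $\big(n^{1/(\gamma(d+2)+1)}/\log n\big)^{1/(d+3)}$ |

### 2.5 Existence of optimal rate adaptive estimators

In Theorem 1, the unfavourable modulus may change with $n$. The next result shows that when adaptation fails, it already fails on a fixed class.

**Theorem 4.** *For an envelope $\varphi$, the following are equivalent.*

*(i) There are $L,\alpha>0$ such that $\varphi(u)\le Lu^\alpha$ on $[0,1]$.*

*(ii) $\limsup_nR_n(\tilde f_n)<\infty$.*

*(iii) Some sequence of estimators satisfies $\limsup_n r_n(\theta_n,\omega)/\psi_n(\omega)<\infty$ for each fixed $\omega\in\Omega(\varphi)$.*

### 2.6 Some remarks

1. If a modulus satisfies $\omega(h)\ge l>0$ for $|h|\ge1$, subadditivity gives $\omega(h)\ge\frac l2\min(|h|,1)$. For such moduli, the first condition defining $\Omega$ amounts to a rescaling of $f$ and $\sigma$.

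2. After rescaling, $\Omega(Lu^\alpha)$ contains all the moduli $\sum_iL_i|h_i|^{\beta_i}$ with $\beta\in[\alpha,1]^d$, for a suitable $L$. The loss in Theorem 3 of Bertin (2005) is bounded in terms of $p$ alone, however small the exponents are. Theorem 3 above extends her rate result to all of $\Omega(Lu^\alpha)$. Theorem 1 shows that the uniformity in $\alpha$ does not extend.

3. Non-convex windows can improve the rate by a power of $n$ on a fixed class. Let $d=1$, $\alpha=2^{-q}$ with $q\ge5$ an integer, $k_j=2^{2^j}$ and $\mu_j=k_j^{-\alpha}$. The modulus
$$\omega(h)=\max\big(|h|,\ \sup_{j\ge0}\mu_j\langle k_jh\rangle\big)$$
belongs to $\Omega(u^\alpha)$. Suppose $\mu_{j+1}\le\varepsilon<\mu_j$ with $j$ large. Since $\mu_j=1/k_{j-q}$, on $[-\varepsilon^2,\varepsilon^2]$ only the $q$ terms of indices $j-q+1,\dots,j$ can exceed $\varepsilon$. The pigeonhole principle then gives $V_\omega(\varepsilon)\ge\varepsilon^2(\varepsilon/2)^q$, so $\tilde f_n$ has risk $O((\log n/n)^{1/(q+4)})$. In contrast, every interval inside $B_\omega(\varepsilon)$ is shorter than $1/k_{j-1}\le\varepsilon^{1/(4\alpha)}$. The balance (1) computed with intervals gives at best $(\log n/n)^{1/(2+2^{q-2})}$.

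4. We determine the order of the price, not its exact constant. We have not tried to reduce $m_0$, and we make no claim about the computational cost of $\tilde f_n$.

## 3 Some preliminary results

The three lemmas below, and Propositions 1 and 2, are proved in Section 8. The published results that we use are stated in the Appendix.

Let $Z_\iota=\hat f_\iota-\mathcal K_\iota*f$ be the stochastic term, and put
$$Z^*_\iota=\sup_{|x|\le m_0+2}|Z_\iota(x)|,\qquad \zeta=\sup_{\iota\in\mathcal J}\big(2Z_\iota^*-\eta(\iota)\big)_+.$$

**Lemma 1.** *There is $\kappa=\kappa(d,p)$ such that $\mathbb E\zeta^p\le(\sigma/\sqrt n)^p$.*

The next lemma explains the exponent $d+3$ in (3). Iterated sums of a set either fill a convex body or grow as if the dimension were at least $d+1$. The proof adapts a reduction to the torus used by Ruzsa (1991) on the line.

**Lemma 2.** *Let $E\subset\mathbb R^d$ be compact and symmetric, with $0\in E$ and $\mathrm{vol}(E)>0$. For every integer $m\ge1$, at least one of the following holds:*

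*(a) $\mathrm{vol}(3dmE)\ge m^{d+1}\mathrm{vol}(E)/(2^dd!)$;*

*(b) there is a symmetric convex body $\Pi$ with $E\subset\Pi\subset3dmE$.*

The last lemma is the main step towards Proposition 2.

**Lemma 3.** *For integers $R\ge2$ and $K\ge1$, there is a family $\mathcal F(R,K)$ of at most $R^{CK^7}$ subsets of $\mathbb Z^d$, where $C=C(d)$, with the following property. If $E\subset\mathbb Z^d\cap[-R,R]^d$ is symmetric, contains $0$ and satisfies $\#(4E)\le K\#E$, then some $F\in\mathcal F(R,K)$ satisfies $F\subset4E$ and $\#F\ge\#E/8$.*

## 4 Proof of Theorem 1

We prove a slightly more general statement, which is used again in Section 7. For $s\ge1$ and $0<\rho<1$, say that $\omega\in\Omega$ has property $S(s,\rho)$ if
$$B_\omega(\varepsilon)=[-\varepsilon/s,\varepsilon/s]\times[-\varepsilon,\varepsilon]^{d-1}\qquad\text{for }0<\varepsilon\le\rho.$$

**Lemma 4.** *Let $\omega_0\in\Omega$ have property $S(s,\rho)$, and let $0<\lambda\le\rho$. Suppose that $n\ge n_1(s,\sigma)$ and that $G=n\lambda^{d+2}/(s\sigma^2)$ satisfies*
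$$2\log n\le G\le H(\lambda).$$
*Then for every estimator $\theta_n$ there is a real $k\ge1$ such that the modulus $\omega(h)=\max(\omega_0(h),\lambda\langle kh_1\rangle)$ belongs to $\Omega$, has property $S(s',\rho')$ for some $s',\rho'$, and satisfies*
$$r_n(\theta_n,\omega)\ge c\,(G/\log n)^{1/(d+3)}\,\psi_n(\omega).$$

*Proof.* Put $\ell=\lambda/(2s)$ and $M=\lfloor\ell e^G\rfloor$. For $n\ge n_1$ we have $\lambda^3\ge\lambda^{d+2}\ge2\sigma^2(\log n)/n\ge1/n$. Since $e^{G/2}\ge n$, it follows, after increasing $n_1$, that
$$M\ge e^{G/2}\ge16.\tag{4}$$
For $1\le j\le M$, let $k_j=j/\ell$ and $\omega_j(h)=\max(\omega_0(h),\lambda\langle k_jh_1\rangle)$.

• *The moduli.* A maximum of two moduli is a modulus. We have $1\le k_j\le e^{H(\lambda)}$, so $\varphi(1/k_j)\ge\lambda$. By concavity and monotonicity of $\varphi$,
$$\lambda\langle k_jh_1\rangle\le\lambda\min(1,k_j|h|)\le\varphi(|h|)\qquad\text{for }|h|\le1.$$
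Hence $\omega_j\in\Omega$. It has property $S(s',\rho')$ with $s'=\max(s,\lambda k_j)$ and $\rho'=\min(\rho,1/(2k_j))$.

• *Their minimax rates.* Let $\varepsilon=\lambda(\log n/G)^{1/(d+3)}\le\lambda$. In any interval $[0,y]$, the points whose fractional part is at most $\varepsilon/\lambda$ have measure at least $y\varepsilon/\lambda$. Therefore $V_{\omega_j}(\varepsilon)\ge(\varepsilon/\lambda)(2\varepsilon)^d/s$, and
$$n\varepsilon^2V_{\omega_j}(\varepsilon)\ge\frac{n\varepsilon^{d+3}}{s\lambda}=\sigma^2\log n.$$
This shows that
$$\psi_n(\omega_j)\le\lambda(\log n/G)^{1/(d+3)}.\tag{5}$$

• *The hypotheses.* Let $a=2^{-d-2}$ and
$$f_j(x)=a\,(\lambda-\omega_0(x))_+\cos(2\pi k_jx_1).$$
Since $a(1+2\pi)\le1$, we have
$$|f_j(x+h)-f_j(x)|\le a\big(\omega_0(h)+2\pi\lambda\langle k_jh_1\rangle\big)\le\omega_j(h),$$
so $f_j\in\Sigma(\omega_j)$. By (2), $f_j$ vanishes outside $B_{\omega_0}(\lambda)$. With (4), this gives
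$$\frac{n\|f_j\|_2^2}{\sigma^2}\le\frac{na^2\lambda^2(2\lambda)^d}{s\sigma^2}\le\frac G4\le\frac{\log M}2.$$

On the segment $\{(u,0,\dots,0):0\le u\le\ell\}\subset[0,1]^d$ we have $\omega_0\le\lambda/2$. For $i\ne j$, the function $\cos(2\pi k_iu)-\cos(2\pi k_ju)$ has mean square $1$ on $[0,\ell]$. Thus $\|f_i-f_j\|_\infty\ge a\lambda/2$.

Fano's inequality (A1) now gives an index $j$ with $r_n(\theta_n,\omega_j)\ge a\lambda/8$. Together with (5), this proves the lemma. ∎

If $H_n\ge2\log n$, apply Lemma 4 with $\omega_0(h)=|h|$, $s=1$, $\rho=1/2$ and $\lambda=\lambda_n$. Then $G=H_n$, and the theorem follows. If $H_n<2\log n$, then $T_n\le2$ and the theorem follows from Proposition 1. ∎

## 5 Proof of Theorem 2

• *Choice of a window.* Let
$$A=\{z\in\mathbb Z^d:\ |z|\le N,\ \omega(z/N)\le2\varepsilon\}.$$
This set is symmetric and contains $0$. Each $h\in B_\omega(\varepsilon)$ lies within $1/(2N)$ of a point $z/N$ with $|z|\le N$, and this $z$ belongs to $A$ by subadditivity. Hence $\#A\ge N^dV_\omega(\varepsilon)$.

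Take $t$ and $F$ from Proposition 2, and let $\iota=(N,t,F)$. Then $\mathrm{vol}(U_\iota)\ge tV_\omega(\varepsilon)/16$. The factor $t$ cancels in the threshold:
$$\eta(\iota)\le4\kappa\sigma\sqrt{\frac{\log N}{nV_\omega(\varepsilon)}}.\tag{6}$$
Since $F\subset m_0A$, we have $\omega\le b:=(2m_0+1)\varepsilon$ on $U_\iota$. For $f\in\Sigma(\omega)$, it follows that $|\mathcal K_\iota*f-f|\le b$ on all of $\mathbb R^d$.

• *The selection rule.* The rest is the usual comparison argument (cf. Goldenshluger and Lepski, 2009). For every $\iota'\in\mathcal J$,
$$\hat f_{\iota*\iota'}-\hat f_{\iota'}=\mathcal K_{\iota'}*(\mathcal K_\iota*f-f)+\mathcal K_\iota*Z_{\iota'}-Z_{\iota'}.$$
The kernels are probability densities supported in $[-m_0-1,m_0+1]^d$. So the right-hand side is at most $b+2Z^*_{\iota'}$ in absolute value on $[0,1]^d$, and $\Delta(\iota)\le b+\zeta$.

Using $\hat f_{\iota*\hat\iota}=\hat f_{\hat\iota*\iota}$ and the definition of $\hat\iota$, we obtain
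$$\begin{aligned}
\|\tilde f_n-f\|_\infty&\le\|\hat f_{\hat\iota}-\hat f_{\iota*\hat\iota}\|_\infty+\|\hat f_{\hat\iota*\iota}-\hat f_\iota\|_\infty+\|\hat f_\iota-f\|_\infty\\
&\le\Delta(\iota)+\eta(\hat\iota)+\Delta(\hat\iota)+\eta(\iota)+b+Z_\iota^*\\
&\le2\Delta(\iota)+2\eta(\iota)+\sigma/\sqrt n+b+\tfrac12(\eta(\iota)+\zeta)\\
&\le3\big(b+\eta(\iota)+\zeta\big)+\sigma/\sqrt n.
\end{aligned}$$
We conclude by (6) and Lemma 1. The terms of order $\sigma/\sqrt n$ are absorbed because $V_\omega(\varepsilon)\le2^d$. ∎

## 6 Proof of Theorem 3

Fix $\omega\in\Omega$, and write $\psi=\psi_n(\omega)$ and $V=V_\omega$. Put
$$m=\big\lceil(4^dd!)^{1/(d+3)}T_n\big\rceil,\qquad\varepsilon=3dm\psi.$$
Then $\varepsilon\le CT_n\psi$. By Theorem 2, it suffices to find an integer $N\ge2$ such that
$$\omega(h)\le\varepsilon\ \text{ for }|h|\le1/N,\qquad \sigma^2\log N\le Cn\varepsilon^2V(\varepsilon).\tag{7}$$

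If $\varepsilon\ge1$, take $N=\lceil1/\varphi^{-1}(1)\rceil+1$. Then $V(\varepsilon)\ge(2/N)^d$, and (7) holds for $n$ large.

Now suppose $\varepsilon<1$, and let $E=B_\omega(\psi)$. Subadditivity and (2) give
$$3dmE\subset B_\omega(\varepsilon)\subset[-\varepsilon,\varepsilon]^d.$$
We apply Lemma 2 to $E$.

• *Case (a).* By (1) and the choice of $m$,
$$n\varepsilon^2V(\varepsilon)\ge\frac{m^{d+3}}{2^dd!}\,n\psi^2V(\psi)\ge2^d\sigma^2\max(H_n,\log n).\tag{8}$$
Since $V(\varepsilon)\le(2\varepsilon)^d$, this implies $n\varepsilon^{d+2}\ge\sigma^2H_n=n\lambda_n^{d+2}$, that is, $\varepsilon\ge\lambda_n$.

Take $N=\lceil e^{H_n}\rceil+1$. Then $\varphi(1/N)\le\lambda_n\le\varepsilon$ and $\log N\le3\max(H_n,\log n)$. So (7) follows from (8).

• *Case (b).* The set $B_\omega(\varepsilon)$ contains a symmetric convex body $\Pi$. Since $\psi<1$, for $n$ large we have
$$\mathrm{vol}(\Pi)\ge V(\psi)\ge\sigma^2(\log n)/n\ge1/n.$$
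Let $\delta$ be the Euclidean distance from $0$ to the boundary of $\Pi$. A supporting hyperplane at a nearest boundary point and its reflection through $0$ enclose $\Pi$ in a slab of width $2\delta$. As $\Pi\subset[-1,1]^d$, we get $\mathrm{vol}(\Pi)\le2\delta(2\sqrt d)^{d-1}$, and hence $\delta\ge c/n$.

The first condition in (7) therefore holds for some $N\le Cn$. The second follows because $n\varepsilon^2V(\varepsilon)\ge\sigma^2\log n$. ∎

## 7 Proof of Theorem 4

• *(i) implies (ii).* Under (i), $H(\lambda)\le\alpha^{-1}\log(L/\lambda)$. If $\lambda_n\ge1/n$, this gives $H_n\le\alpha^{-1}\log(Ln)$. Otherwise $H_n=n\lambda_n^{d+2}/\sigma^2\le\sigma^{-2}$. So $T_n$ is bounded, and Theorem 3 gives (ii).

• *(ii) implies (iii).* Take $\theta_n=\tilde f_n$.

• *(iii) implies (i).* Suppose that (i) fails. Then
$$\limsup_{\lambda\to0}\frac{H(\lambda)}{\log(1/\lambda)}=\infty.\tag{9}$$
Indeed, a bound $H(\lambda)\le D\log(1/\lambda)$ for small $\lambda$ would give $\varphi(u)\le u^{1/D}$ for small $u$, and hence (i).

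Let $(\theta_n)$ be any sequence of estimators. Starting from $\omega_0(h)=|h|$, we construct moduli $\omega_0\le\omega_1\le\cdots$ in $\Omega$ and sample sizes $n(1)<n(2)<\cdots$ such that
$$r_{n(j)}(\theta_{n(j)},\omega_j)\ge c\,j^{1/(d+3)}\,\psi_{n(j)}(\omega_j).\tag{10}$$

Assume that $\omega_{j-1}$ has been constructed and has property $S(s,\rho)$. Put $D=(d+2)(j+2)$. By (9), there are arbitrarily small $\lambda$ with $H(\lambda)\ge D\log(1/\lambda)$. For such a $\lambda$, let
$$n=\big\lfloor s\sigma^2D\lambda^{-d-2}\log(1/\lambda)\big\rfloor.$$
The quantity $G$ of Lemma 4 then satisfies $G\le H(\lambda)$, and $G/\log n\to j+2$ as $\lambda\to0$.

We choose $\lambda=\lambda^{(j)}$ so small that Lemma 4 applies, that $G\ge(j+1)\log n$, that $n$ exceeds the earlier sample sizes, and that
$$\lambda^{(j)}\le1/j,\qquad\lambda^{(j)}\le\psi_{n(i)}(\omega_i)\quad\text{for }1\le i<j.\tag{11}$$
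Set $n(j)=n$, and let $\omega_j$ be the modulus given by Lemma 4. It satisfies (10) and has some property $S(s',\rho')$, so the construction continues.

Let $\omega=\sup_j\omega_j$. For every $j$,
$$\omega_j\le\omega\le\max\big(\omega_j,\ \sup_{i>j}\lambda^{(i)}\big).$$
By (11), $\omega_j\to\omega$ uniformly, so $\omega\in\Omega$. Also by (11), the sets $B_\omega(\varepsilon)$ and $B_{\omega_j}(\varepsilon)$ coincide at $\varepsilon=\psi_{n(j)}(\omega_j)$. Hence $\psi_{n(j)}(\omega)\le\psi_{n(j)}(\omega_j)$.

Since $\Sigma(\omega_j)\subset\Sigma(\omega)$, inequality (10) holds with $\omega$ in place of $\omega_j$, for all $j$. Thus (iii) fails. ∎

## 8 Proofs of the lemmas and propositions

### Proof of Proposition 1

For fixed $\varepsilon\le1$ we have $V_\omega(\varepsilon)\ge(2\varphi^{-1}(\varepsilon))^d$. So $\psi=\psi_n(\omega)$ tends to $0$ uniformly on $\Omega$, and we may assume $\psi\le1/4$.

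For $\varepsilon\le\psi$, let $x_1,\dots,x_M$ be a maximal subset of $[0,1]^d$ with $\omega(x_i-x_j)>2\varepsilon$ for $i\neq j$. The sets $x_i+B_\omega(\varepsilon)$ are disjoint subsets of $[-1,2]^d$, and the sets $x_i+B_\omega(2\varepsilon)$ cover $[0,1]^d$. Hence
$$1/V_\omega(2\varepsilon)\le M\le3^d/V_\omega(\varepsilon).$$

For the upper bound, take $\varepsilon=\psi$, so that $M\le n$ for $n$ large. Estimate $f(x)$ by the average of $dY$ over $x_i+B_\omega(\psi)$, where $i$ is the first index with $\omega(x-x_i)\le2\psi$. The bias is at most $3\psi$. The stochastic error is the maximum absolute value of at most $n$ centred Gaussian variables, each of variance at most $\psi^2/\log n$. Its $L^p$ norm is at most $C\psi$.

For the lower bound, take $\varepsilon=\psi/3$. By (2), $V_\omega(2\varepsilon)\le4\varepsilon$. Since $2\varepsilon<\psi$,
$$V_\omega(2\varepsilon)^3\le4(2\varepsilon)^2V_\omega(2\varepsilon)\le4\sigma^2(\log n)/n.$$
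Thus $M\ge n^{1/4}\ge16$ for $n$ large. The functions $f_i=\frac14(\varepsilon-\omega(\cdot-x_i))_+$ belong to $\Sigma(\omega)$ and are $\varepsilon/4$-separated in sup-norm. They satisfy $n\|f_i\|_2^2/\sigma^2\le(\log n)/16\le(\log M)/2$. We conclude by (A1). ∎

### Proof of Lemma 1

Fix $\iota=(N,t,F)$. Put $U=U_\iota$ and $X=\sigma^{-1}(n\,\mathrm{vol}\,U)^{1/2}Z_\iota$. This centred Gaussian field has unit variance. As $U$ is a disjoint union of cubes of side $1/N$,
$$\mathbb E(X(x)-X(x'))^2=\frac{\mathrm{vol}\big(U\triangle(U+x-x')\big)}{\mathrm{vol}\,U}\le2dN|x-x'|.$$
For $\delta\le2$, the cube $\{|x|\le m_0+2\}$ is therefore covered by at most $(CN/\delta^2)^d$ balls of radius $\delta$ in the canonical metric. By (A2), the supremum $X^*$ of $|X|$ on this cube satisfies $\mathbb EX^*\le C\sqrt{\log N}$.

Put $\tau=(\kappa/4)\sqrt{t\log N}$, and take $\kappa$ so large that $\tau\ge\mathbb EX^*$. Again by (A2),
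$$\mathbb P(X^*>2\tau+u)\le e^{-\tau^2/2}e^{-u^2/2}\qquad\text{for }u\ge0.$$
We have $2Z_\iota^*-\eta(\iota)=2\sigma(n\,\mathrm{vol}\,U)^{-1/2}(X^*-2\tau)$ and $\mathrm{vol}\,U\ge N^{-d}$. Summing over $\mathcal J$ gives
$$\mathbb E\zeta^p\le C\Big(\frac\sigma{\sqrt n}\Big)^p\sum_{N\ge2}\sum_{t\ge1}N^{C_0t+dp/2-\kappa^2t/32}.$$
The double sum tends to $0$ as $\kappa\to\infty$. ∎

### Proof of Lemma 2

Choose $a_1,\dots,a_d\in E$ maximizing $|\det(a_1,\dots,a_d)|$. The maximum is positive because $E$ has positive volume. The statement is invariant under invertible linear maps, so we may assume that $a_1,\dots,a_d$ is the standard basis. Cramer's rule and maximality then give $E\subset\Pi:=[-1,1]^d$.

Let $\mathrm{pr}$ be the projection onto $\mathbb R^d/\mathbb Z^d$, and let $\mu$ be the Haar probability on this torus. Since $\Pi$ is a union of $2^d$ unit cubes, $\mu(\mathrm{pr}E)\ge2^{-d}\mathrm{vol}(E)$. By (A3) and induction,
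$$\mu(\mathrm{pr}(mE))\ge\min\big(1,\ m2^{-d}\mathrm{vol}(E)\big).$$

Suppose first that $\mu(\mathrm{pr}(mE))=1$. The compact set $\mathrm{pr}(mE)$ is then the whole torus. Every $x\in\Pi$ can thus be written as $y+z$ with $y\in mE$ and $z\in\mathbb Z^d$. Here $|z|\le m+1$, so $z\in d(m+1)E$. Since $m+d(m+1)\le3dm$, we obtain (b).

Otherwise $\mu(\mathrm{pr}(mE))\ge m2^{-d}\mathrm{vol}(E)$. The set $\Gamma=\{z\in\mathbb Z^d:z_i\ge0,\ \sum_iz_i\le m\}$ lies in $mE$ and has at least $m^d/d!$ points. Each fibre of $\mathrm{pr}$ that meets $mE$ contains at least $\#\Gamma$ points of $mE+\Gamma$. Therefore
$$\mathrm{vol}(2mE)\ge\#\Gamma\cdot\mu(\mathrm{pr}(mE))\ge\frac{m^{d+1}}{2^dd!}\,\mathrm{vol}(E),$$
which gives (a). ∎

### Proof of Lemma 3

We identify $\mathbb Z^d\cap[-4R,4R]^d$ with the group $\mathbb G=(\mathbb Z/(8R+1)\mathbb Z)^d$. The sets $2E$ and $4E$ are the same whether they are computed in $\mathbb Z^d$ or in $\mathbb G$, so we work in $\mathbb G$. Put $\nu=\#E$.

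We use twice the following standard fact about popular differences. For a non-empty set $S\subset\mathbb G$,
$$\#\Big\{x:\ \#(S\cap(S+x))\ge\frac{(\#S)^2}{2\,\#(S-S)}\Big\}\ge\frac{\#S}2.\tag{12}$$
Indeed, the numbers $\#(S\cap(S+x))$ sum to $(\#S)^2$. Those below the threshold contribute at most half of this sum, and each of the others is at most $\#S$.

• *Localization.* We have $\#(2E)\le K\nu$. By (A4), $E$ lies in a coset progression of dimension at most $k=\lceil CK^5\rceil$ and size at most $e^{CK^5}\nu$. Its difference set has the form
$$Q=\Lambda+\Big\{\sum_{i=1}^kl_iv_i:\ |l_i|<L_i\Big\},$$
where $\Lambda$ is a subgroup, $v_i\in\mathbb G$ and $1\le L_i\le\#\mathbb G$. The set $Q$ contains $2E=E-E$. It is covered by $2^k$ translates of the progression, so $\#Q\le e^{CK^5}\nu$.

Every subgroup of $\mathbb G$ is generated by $d$ elements. Hence there are at most $(\#\mathbb G)^{d+2k}$ possible sets $Q$.

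• *Sampling characters.* Let $g(x)=\#(E\cap(E+x))/\nu$. This function vanishes outside $2E$. By (12), the set $S_0=\{g\ge1/(2K)\}$ has at least $\nu/2$ elements. Orthogonality of the characters $\chi$ of $\mathbb G$ gives
$$g(x)=\sum_\chi w(\chi)\,\mathrm{Re}\,\chi(x),\qquad w(\chi)=\frac{\big|\sum_{a\in E}\chi(a)\big|^2}{\nu\,\#\mathbb G},\qquad\sum_\chi w(\chi)=1.$$

Draw $\chi_1,\dots,\chi_q$ independently with law $w$, and put $\hat g=q^{-1}\sum_i\mathrm{Re}\,\chi_i$. Call a point $x\in Q$ *bad* if $|\hat g(x)-g(x)|\ge1/(4K)$. By Hoeffding's inequality, the expected number of bad points is at most
$$2\,\#Q\,\exp\big(-q/(32K^2)\big).$$
For $q=\lceil CK^7\rceil$ with $C$ large, this is less than $\nu/(64K)$. We fix characters for which there are fewer than $\nu/(64K)$ bad points.

• *Removing the bad points.* Define
$$F'=\{x\in Q:\hat g(x)\ge1/(4K)\},\qquad F=\{x\in\mathbb G:\#(F'\cap(F'+x))\ge\nu/(32K)\}.$$
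Every point of $F'\setminus2E$ is bad, and so is every point of $S_0\setminus F'$.

The set $S=S_0\cap F'$ therefore has at least $\nu/4$ elements. Moreover $S-S\subset4E$, so $\#(S-S)\le K\nu$. Applying (12) to $S$ gives $\#F\ge\nu/8$.

Let $x\in F$. There are at least $\nu/(32K)$ pairs $(u,v)\in F'\times F'$ with $u-v=x$. Fewer than $\nu/(32K)$ of them contain a bad point. Some pair therefore has $u,v\in2E$, and so $x\in4E$. This proves $F\subset4E$.

Finally, given $R$ and $K$, the set $F$ is determined by $Q$, by $\chi_1,\dots,\chi_q$ and by $\nu$. This leaves at most $(\#\mathbb G)^{d+2k+q+1}\le R^{CK^7}$ possibilities. ∎

### Proof of Proposition 2

Let $R=m_0N$ and $I=\mathbb Z^d\cap[-R,R]^d$. We define $\mathcal D(N,t)$ as the family of all non-empty subsets of $I$ of the form $X+F'$, where
$$X\subset I,\qquad\#X\le t,\qquad F'\in\mathcal F(R,K)\ \text{ for some }K\le2t^{1/7}.$$
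By Lemma 3, this family has at most $(2R+1)^{dt}\cdot2t\cdot R^{2^7Ct}\le N^{C_0t}$ members.

Given $A$, put $A_j=4^jA$ and $v_j=\#A_j/\#A$ for $0\le j\le19$. Then $1=v_0\le v_1\le\cdots$. For $j\le18$, apply Lemma 3 to $A_j$ with $K_j=\lceil v_{j+1}/v_j\rceil\le2v_{j+1}/v_j$. We obtain sets
$$F_j\in\mathcal F(R,K_j),\qquad F_j\subset A_{j+1},\qquad\#F_j\ge v_j\,\#A/8.$$

• *Slow growth at some step.* Suppose that $v_{j+1}\le v_j^{8/7}$ for some $2\le j\le17$. Take $t=\lceil v_j\rceil\le2v_j$. Then $K_j\le2t^{1/7}$, so $F_j\in\mathcal D(N,t)$. This set lies in $m_0A$ and has at least $t\,\#A/16$ elements.

• *Fast growth at every step.* Otherwise, since $(8/7)^{16}>8$, we have $v_{18}\ge v_2^8$. As in Ruzsa's covering lemma (see Tao and Vu, 2006), let $X\subset A_{18}$ be maximal such that the translates $x+F_0$, $x\in X$, are disjoint. Put $t=\#X$.

By maximality, $A_{18}\subset X+F_0-F_0\subset X+A_2$. Hence
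$$t\ge v_{18}/v_2\ge v_2^7\ge v_1^7,$$
so $K_0\le2v_1\le2t^{1/7}$. The set $F=X+F_0$ lies in $A_{19}=m_0A$ and belongs to $\mathcal D(N,t)$. Its cardinality is $t\,\#F_0\ge t\,\#A/8$. ∎

## Appendix: results used in the proofs

**(A1) Fano's inequality** (see Tsybakov, 2009, Chapter 2). Let $M\ge16$. Suppose that $f_1,\dots,f_M\in L^2(\mathbb R^d)$ satisfy $\|f_i-f_j\|_\infty\ge2\delta$ for $i\ne j$, and $n\|f_j\|_2^2/\sigma^2\le(\log M)/2$ for all $j$. Then for every estimator $\theta_n$ there is a $j$ with $\mathbb P_{f_j}(\|\theta_n-f_j\|_\infty\ge\delta)\ge1/2$. This form follows because the Kullback divergence of $\mathbb P_{f_j}$ from $\mathbb P_0$ equals $n\|f_j\|_2^2/(2\sigma^2)\le(\log M)/4$.

**(A2) Gaussian suprema** (see Boucheron et al., 2013). Let $X$ be a separable centred Gaussian process of unit variance, with covering numbers $\mathcal N(\delta)$ in its canonical metric. Then
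$$\mathbb E\sup|X|\le C\Big(1+\int_0^2\sqrt{\log\mathcal N(\delta)}\,d\delta\Big).$$
When the integral is finite, $\mathbb P(\sup|X|>\mathbb E\sup|X|+u)\le e^{-u^2/2}$ for all $u\ge0$.

**(A3) Sumsets in the torus** (Kneser, 1956). Non-empty compact sets $A,A'\subset\mathbb R^d/\mathbb Z^d$ satisfy $\mu(A+A')\ge\min(1,\mu(A)+\mu(A'))$, where $\mu$ is the Haar probability.

**(A4) Freiman's theorem in abelian groups** (Green and Ruzsa, 2007, Theorem 1.1). Let $E$ be a finite non-empty subset of an abelian group with $\#(2E)\le K\#E$. Then $E$ lies in a coset progression
$$\Lambda+\{v_0+l_1v_1+\dots+l_kv_k:\ 0\le l_i<L_i\},$$
where $\Lambda$ is a subgroup and all the sums are distinct. Its dimension $k$ is at most $CK^4\log(K+2)$ and its cardinality is at most $\exp(CK^4\log^2(K+2))\,\#E$, with $C$ an absolute constant.
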